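\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Le}{\Lambda_{\mathrm e}}
\newcommand{\Li}{\Lambda_{\mathrm i}}
\newcommand{\lame}{\lambda_{\mathrm e}}
\newcommand{\lami}{\lambda_{\mathrm i}}
\newcommand{\Si}{\hat\Sigma^{-1}}
\newcommand{\cZ}{\mathcal Z}

\title{A Sharp Computational Threshold\\ for Supervised Multi-Trial Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
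Independent component analysis with $C$ channels is statistically possible from order $C$ samples, but known efficient algorithms need about $C^2$. We determine how many labeled trials it takes to cross this gap. If each trial has $T$ samples and a label that depends on one source, the threshold is
$N^\star=C/[\beta+(9\kappa^2\alpha^2T/8)^{1/3}]$.
Here $\kappa$ is the excess kurtosis of the source, and $\alpha$ and $\beta$ measure how the label shifts its mean and its second moments. Above $N^\star$, a polynomial-time algorithm recovers the source for every invertible mixing matrix. Below $N^\star$, no polynomial of degree up to a small power of $C$ correlates with it, even when all $C$ sources are non-Gaussian. For $T=C$, one bit per trial lowers the number of trials to order $C^{2/3}$, whereas supervision alone and non-Gaussianity alone each need about $C$.
\end{abstract}

\section{Introduction}\label{sec:intro}

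In independent component analysis (ICA), a recording with $C$ channels and $T$ samples is modeled as
\begin{align*}
    Z=AS,
\end{align*}
where $A\in\R^{C\times C}$ is an unknown invertible mixing matrix and the rows $s_1,\dots,s_C$ of $S$ are independent sources. In high dimension the main obstacle is computational. Exhaustive search separates the sources from order $C$ samples, while the known efficient methods need about $C^2$ \citep{auddy}.

Many experiments record repeated trials and attach a label, such as a stimulus or a behavior, to each. \citet{mehta} use these labels by adding $\lambda$ times a prediction loss to the ICA objective. In their experiments, a small $\lambda$ makes the non-convex optimization succeed more often, and a larger one lowers the final accuracy. Their guarantees are descent and stationarity, which hold equally for $\lambda=0$. This leaves open the question behind their method: do labels make source separation computationally easier, and by how much?

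We answer this question for $N$ independent trials $(Z_i,y_i)$ with a shared mixing matrix and labels that depend on the first source. Borrowing terms from electrophysiology, define the \emph{evoked} and \emph{induced} responses and their energies by
\begin{align*}
    \zeta(y):=\E[s_1\mid y],\qquad \Phi(y):=\E[s_1s_1^\top-I_T\mid y],\qquad
    \alpha:=\E\|\zeta(y)\|^2,\qquad \beta:=\E\|\Phi(y)\|^2 .
\end{align*}
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $\kappa$ be the excess kurtosis of the first source. We show that for $C^{1+\delta}\le NT\le C^{2-\delta}$, the critical number of trials is
\begin{align}
    N^\star:=\frac{C}{\beta+\big(\tfrac98\,\kappa^2\alpha^2\,T\big)^{1/3}} .\label{eq:threshold}
\end{align}

\paragraph{Contributions}
Theorem~\ref{thm:upper} gives a polynomial-time algorithm that recovers the labeled source with vanishing error from $(1+\epsilon)N^\star$ trials. Theorem~\ref{thm:lower} shows that with $(1-\epsilon)N^\star$ trials, no low-degree polynomial correlates with any centered function of that source. The lower bound holds for each choice of source and label distributions in our model, including the usual benchmark of $C$ Laplace sources. There, every direction of the data is non-Gaussian, and there is no Gaussian noise in which to expand. We pass to the Gram matrix of the samples and build a dual certificate from the interfering sources themselves. Finally, Proposition~\ref{prop:lambda} proves both reported effects of $\lambda$ for a one-row version of the joint objective. Section~\ref{sec:methods} states the main results, Section~\ref{sec:examples} draws consequences, and the appendices contain the proofs.

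\paragraph{Related Work}
For unsupervised ICA, \citet{auddy} give an efficient method for about $C^2$ samples, and a low-degree lower bound through a test between two mixing matrices. \citet{bi} separate Gaussian sources from nearly linearly many samples when their variances change across environments. Methods that correlate source power with a label \citep{dahne} likewise use second moments. For Gaussian data and $T=1$, the ratio $C/\beta$ is the spectral threshold for single-index models \citep{mondelli}.

The idea that weak side information can start a tensor iteration is due to \citet{richard}, who analyze message passing for a rank-one tensor in Gaussian noise; see also \citet{lesieur}. This is the closest precedent for the second term in~\eqref{eq:threshold}. \citet{azar} show a computational benefit of combining labeled and unlabeled data in sparse Gaussian classification. Our algorithm draws on self-avoiding walks \citep{hopkins} and on the relation between trees and message passing \citep{montanariwein}.

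Low-degree estimation was introduced by \citet{schramm}. \citet{sohn} obtained sharp thresholds by constructing dual certificates, and we follow that general strategy. Later results treat planted hypergraphs, tensor PCA and the spiked Wigner model \citep{fusohn,fujones}, where the observed entries are independent given the signal. \citet{kunisky} use orthogonal invariance in low-degree bounds. Our change of variables in Appendix~\ref{sec:lower} is the passage from bare to dressed propagators in many-body theory \citep{luttinger}. We know of no earlier computational threshold for supervised ICA, even up to polynomial factors.

\section{Methods}\label{sec:methods}

\paragraph{Model}
The pairs $(S_i,y_i)$ are i.i.d.\ copies of $(S,y)$, we observe $Z_i=AS_i$ and $y_i$, and $n:=NT$.

\begin{assumption}[Sources]\label{asm:sources}
The entries of $S$ are independent, with law $\nu_1$ in the first row and law $\nu_0$ in the other rows. Both laws are fixed and symmetric, have unit variance, and have a moment generating function that is finite near zero. Their excess kurtoses are $\kappa\ne0$ and $\kappa_0\ge0$, respectively.
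\end{assumption}

\begin{assumption}[Labels]\label{asm:labels}
The pair $(s_1,y)$ is independent of the other rows. The law of $s_1$ given $y$ has a density $\pi_y\le K_0$ with respect to $\nu_1^{\otimes T}$, where $K_0$ is a constant. We write $\chi(y):=\int(\pi_y-1)^2\,d\nu_1^{\otimes T}$ and $\chi:=\E\chi(y)$.
\end{assumption}

\begin{assumption}[Scaling]\label{asm:scaling}
For a fixed $\delta>0$, we have $C\to\infty$, $C^{1+\delta}\le n\le C^{2-\delta}$ and $N\chi\le K_0C$.
\end{assumption}

The label mechanism may change with $C$. Assumption~\ref{asm:labels} covers every discrete label, noisy or deterministic, whose classes have probability at least $1/K_0$. It also allows such a label to be missing independently of the data. When $\alpha$ or $\beta$ is bounded away from zero, the last condition of Assumption~\ref{asm:scaling} holds automatically for $N=O(N^\star)$.

Below, $K$ denotes a constant that may change between occurrences. It depends only on $\nu_0,\nu_1,K_0,\delta$ and the parameter $\epsilon$ of the theorems. We split $N/N^\star=\Le+\Li$, where
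\begin{align*}
    \Le:=\Big(\frac{9\kappa^2\,n\,(N\alpha)^2}{8C^3}\Big)^{1/3},\qquad \Li:=\frac{N\beta}{C}.
\end{align*}

\paragraph{Batch Statistics}
Consider a batch of $N_0$ trials. Let $z_l\in\R^C$ be its $n_0=N_0T$ samples, let $\bar\Phi$ be its average of $\Phi(y_i)$, and let $\Sym$ denote symmetrization of a tensor. Define
\begin{gather*}
    H_1:=\frac1{\alpha N_0}\sum_iZ_i\zeta(y_i),\qquad
    H_2:=\frac1{\beta(N_0-1)}\sum_iZ_i\big(\Phi(y_i)-\bar\Phi\big)Z_i^\top,\\
    H_4:=\frac1{\kappa n_0}\sum_lz_l^{\otimes4}-\frac3{\kappa n_0(n_0-1)}\sum_{l\ne l'}\Sym\big(z_l^{\otimes2}\otimes z_{l'}^{\otimes2}\big).
\end{gather*}
We write $H_4[u,v,w]$ for the vector obtained by contracting three indices.

The following heuristic, which no proof uses, explains~\eqref{eq:threshold}. Suppose an estimate has a small squared correlation $u$ with the source. Applying the three statistics to it and combining the results should produce the squared correlation
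\begin{align*}
    \frac{N\alpha}C+\frac{N\beta}C\,u+\frac{\kappa^2n}{6C}\,u^3 .
\end{align*}
For $\alpha>0$, this map has a positive fixed point exactly when $\Le+\Li\le1$.

\paragraph{Unmixing Vector Update}
Using fresh data at every step would lose a constant factor, so we unroll the first steps into trees. Fix $p\in[0,1]$ and an integer $m$ such that $pm/3$ is an integer. For $p>0$, let $\mathcal T$ be the set of ordered rooted trees with
\begin{align*}
    m_4=pm/3\text{ nodes with three children},\quad m_2=(1-p)m\text{ nodes with one child},\quad m_1=2m_4+1\text{ leaves}.
\end{align*}
Let $\hat\Sigma$ be a sample second-moment matrix, and assign distinct batches to the nodes of a tree. A leaf has value $H_1$. A node whose only child has value $v$ has value $H_2\Si v$. A node whose children have values $v_1,v_2,v_3$ has value $H_4[\Si v_1,\Si v_2,\Si v_3]$. Each node uses its own batch. Algorithm~\ref{algo} averages the value of the root, and then applies the fixed-point iteration of \citet{hyvarinen}. If the evoked response is too weak to help, it uses paths in place of trees.

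\begin{algorithm}[t]
\caption{Supervised source extraction}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} the trials, the responses $\zeta$ and $\Phi$, and parameters $p$, $m$ and $\varrho>1$.
\State Form $B=(m+1)^2$ main batches of $\lfloor N/(\varrho B)\rfloor$ trials. Split the rest into four equal reserves.
\State Compute the sample second-moment matrix $\hat\Sigma$ from the first reserve.
\If{$p>0$}
  \State $v\gets$ the average root value over $\mathcal T$ and over all assignments of distinct main batches.
\Else
  \State $M\gets$ the average of $H_2\Si H_2\cdots\Si H_2$ over all sequences of $m$ distinct main batches.\label{line:path}
  \For{$t=1$ \textbf{to} $\lceil\log_2\log_2C\rceil$}
     \State $M\gets M\Si H_2\Si M$, using a fresh fraction $1/(2t^2)$ of the second reserve.
  \EndFor
  \State $v\gets H_2\Si M\xi$ with $\xi\sim\mathcal N(0,\Si)$, using the third reserve.
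\EndIf
\For{$t=1$ \textbf{to} $\lceil\log_2C\rceil$}
  \State $v\gets H_4[\Si v,\Si v,\Si v]$, using a fresh fraction $1/(2t^2)$ of the fourth reserve.
\EndFor
\State \Return $w=\Si v$.
\end{algorithmic}
\end{algorithm}

\paragraph{Recovery Analysis}
The estimated source $w^\top Z$ is a combination of the true sources with coefficients $A^\top w$. We measure its error by the ratio of interference to signal.

\begin{theorem}\label{thm:upper}
Fix $\epsilon,\eta>0$. Under Assumptions~\ref{asm:sources}--\ref{asm:scaling}, suppose that $N\ge(1+\epsilon)N^\star$. There are constants $m,\varrho$, and a value of $p$ determined by $\epsilon$ and $\Le$, such that the following holds for all large $C$ and every invertible $A$. Algorithm~\ref{algo} uses $O(nC(C+T))$ operations, and with probability at least $1-\eta$,
\begin{align*}
    \frac{\sum_{c\ge2}(A^\top w)_c^2}{(A^\top w)_1^2}\le K\,\frac{C\log^6C}{n}.
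\end{align*}
\end{theorem}

The proof is in Appendix~\ref{sec:upper}. The error bound involves neither the strength of the labels nor the condition number of $A$. Up to logarithms it is $C/n$, the rate of exhaustive search in unsupervised ICA \citep{auddy}.

\paragraph{Low-Degree Analysis}
For the converse, draw $A$ uniformly from the orthogonal group, independently of the sources and labels. Let $z_0$ be a new unlabeled sample, and let $s_{1,0}$ be the value of the first source in it. Fix any function $\varphi$ with mean zero and variance one under $\nu_1$, and define
\begin{align*}
    \operatorname{Corr}_D:=\sup_f\frac{\E[\varphi(s_{1,0})\,f]}{\sqrt{\E f^2}} .
\end{align*}
The supremum is over polynomials $f$ of degree at most $D$ in $(z_0,Z_1,\dots,Z_N)$, whose coefficients are arbitrary functions of the labels. Estimates $\hat w$ of the unmixing vector are covered by $f=\ip{\hat w,z_0}$. Even choices of $\varphi$ cover recovery up to sign.

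\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. Under Assumptions~\ref{asm:sources}--\ref{asm:scaling}, suppose that $N\le(1-\epsilon)N^\star$. There is a constant $c_0>0$ such that, for all large $C$ and all $2\le D\le C^{c_0}$,
\begin{align*}
    \operatorname{Corr}_D^2\le D^K\sqrt{C/n}\le C^{-\delta/4}.
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{sec:lower}, has two steps. We first construct a function of the interfering sources that has the same correlation as $\varphi(s_{1,0})$ with every rotation-invariant $f$ of low degree. We then bound its norm by a diagram expansion, whose leading terms are the trees of Algorithm~\ref{algo}.

Theorem~\ref{thm:lower} is unconditional as a statement about polynomials. For general algorithms it is evidence of hardness and not a proof. In particular, lattice methods can beat low-degree bounds for discrete noiseless signals \citep{zadik}.

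\section{Examples and Consequences}\label{sec:examples}

\paragraph{Effect of Trial Length}
Let all sources be Laplace, so that $\kappa=3$, and let the label be the sign of the time average of $s_1$. Then $\beta=0$, $\chi=1$, and $\alpha\to2/\pi$ as $T\to\infty$. For $T=C^\tau$ with $0<\tau<3/2$, the threshold is
\begin{align*}
    N^\star\sim\Big(\frac{2\pi^2}{81}\Big)^{1/3}\frac{C}{T^{1/3}} .
\end{align*}
This is polynomially smaller than what either ingredient achieves alone. Without labels, the low-degree barrier is about $C^2/T$ trials. Without non-Gaussianity, the recordings are independent of a uniformly random orthogonal $A$. The data then carry at most $N\,I(s_1;y)\le N\chi$ nats about $A$, so every method needs order $C$ trials.

\paragraph{Effect of the Type of Label}
Suppose that the law of the label is unchanged when $s_1$ changes sign, as for any function of a power spectrogram. Then $\alpha=0$ and $N^\star=C/\beta$. For such labels, non-Gaussianity does not lower the threshold even by a constant factor. In contrast, an evoked response with $\alpha\gg T^{-1/2}$ dominates every induced response allowed by Assumption~\ref{asm:labels}. In long trials it therefore pays to retain phase-locked features, even when they predict the label poorly. The law $\nu_0$ of the interfering sources has no effect on the threshold.

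\paragraph{Effect of the Supervision Weight}
Let $A$ be orthogonal, and compute $u=H_1/\|H_1\|$ from half of the trials. Consider maximizing $\operatorname{kurt}(w^\top z)/(4\kappa)+\lambda\ip{w,u}$ over unit vectors, where $\operatorname{kurt}$ is the fourth cumulant. This is a one-row, kurtosis-based analogue of the objective of \citet{mehta}. Split the remaining trials into $\lceil\log C\rceil$ equal batches. Starting from a uniformly random unit vector, use each batch once in the stochastic gradient iteration
\begin{align}
    w\gets\frac{H_4[w,w,w]+\lambda u}{\|H_4[w,w,w]+\lambda u\|}.\label{eq:sgd}
\end{align}

\begin{proposition}\label{prop:lambda}
Fix $\epsilon>0$. Under Assumptions~\ref{asm:sources}--\ref{asm:scaling}, suppose that $\sqrt{C/n}\le N\alpha/C\le C^{-\epsilon}$. With probability tending to one, the last iterate of~\eqref{eq:sgd} satisfies the following.
\begin{enumerate}
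\item[(a)] If $C^{\epsilon}\sqrt{C/n}\le\lambda\le C^{-\epsilon}N\alpha/C$, then $\|w-Ae_1\|=(1+o(1))\lambda$.
\item[(b)] If $\lambda\ge C^{\epsilon}N\alpha/C$, then $\ip{w,Ae_1}=o(1)$.
\end{enumerate}
\end{proposition}

Thus a small weight gives recovery from a random start, and the final error grows linearly with the weight. Since $N\alpha/C\asymp\Le^{3/2}\sqrt{C/n}$, the window in (a) opens within a factor $C^{O(\epsilon)}$ of the threshold $\Le=1$. The experiments of \citet{mehta} have $C\le10$, so the agreement with them is only qualitative.

\section{Conclusion}

We located the computational threshold of supervised source separation, with its constant, in the range where unsupervised ICA is possible but believed to be hard. The label mechanism enters only through the energies of its evoked and induced responses. Our algorithm is given these responses, and we have not determined the cost of learning them jointly with the source. Other open problems are to allow temporally dependent sources, and to decide whether a full-matrix Infomax iteration attains~\eqref{eq:threshold}.

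\appendix

\section{Recovery Guarantees}\label{sec:upper}

In both appendices, $(a)_k$ is the falling factorial and $x:=\sqrt{C/n}$. Thus
\begin{align*}
    C^{-1/2+\delta/2}\le x\le C^{-\delta/2},\qquad \Le^3=\tfrac98\kappa^2\Big(\frac{N\alpha}{xC}\Big)^2 .
\end{align*}
Bessel's inequality, applied to $\pi_y-1$, gives
\begin{align}
    \|\zeta(y)\|^2+\|\Phi(y)\|^2\le K\chi(y)\le K .\label{eq:bessel}
\end{align}

\subsection{Derivations}

Fix $\varrho>1$ and an integer $k_0$ with $\varrho^2(1+1/k_0)\le1+\epsilon$. Let $p$ be the largest element of $\{0,1/k_0,\dots,1\}$ with $\varrho^2p\le\Le$. Since $\Le+\Li\ge1+\epsilon$, we have
\begin{align}
    \Le\ge\varrho^2p,\qquad\Li\ge\varrho^2(1-p).\label{eq:design}
\end{align}
The algorithm uses $H_1$ only if $p>0$, and then $N\alpha\ge xC/K$. It uses $H_2$ only if $p<1$, and then $N\beta\ge C/K$ and $\Le\le\varrho^2$, so that $\alpha/\beta\le Kx$. We omit unused statistics from what follows. In all cases $N\ge\sqrt C/K$, so every batch size tends to infinity. The parameter $m$ will be a large multiple of $3k_0$. Constants $K$ do not depend on $m$, but $O(\cdot)$ and $o(\cdot)$ may.

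The algorithm is equivariant, so we work in source coordinates. This replaces $Z_i$ by $S_i$ and $\Si$ by $J:=A^\top\Si A$. Truncating the entries at $K\log C$ and applying the matrix Bernstein inequality \citep{tropp} gives $\|J^{-1}-I\|_{\rm op}\le Kx\log^{3/2}C$ with probability $1-o(1)$. We condition on a value of $J$ with
\begin{align*}
    \|J-I\|_{\rm op}\le\omega:=x\log^2C .
\end{align*}
Put $\mathcal K:=e_1^{\otimes4}+(\kappa_0/\kappa)\sum_{c\ge2}e_c^{\otimes4}$, and define centered tensors $G_j$ by
\begin{align*}
    H_1=e_1+\frac{G_1}{\sqrt{\alpha N_0}},\qquad
    H_2=e_1e_1^\top+\sqrt{\frac{2}{\beta N_0}}\,G_2,\qquad
    H_4=\mathcal K+\sqrt{\frac{24}{\kappa^2n_0}}\,G_4 .
\end{align*}
Let $\Gamma$ be the covariance operator of $G=(G_1,G_2,G_4)$, and let $\Gamma_0:=I\oplus\Sym\oplus\Sym$.

We use the inequality $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+3\|Y\|_{L^4}^2$, valid when $\E[Y\mid X]=0$ \citep{rio}. Induction on the number of variables gives two consequences.
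\begin{enumerate}
\item[(M1)] Let $X_i$ be independent centered vectors with $\|\ip{X_i,u}\|_{L^4}\le K\|u\|$. The $L^4$ norm of a multilinear polynomial of degree $k$ in them is at most $(\sqrt3K)^k$ times the Euclidean norm of its coefficients.
\item[(M2)] The $L^4$ norm of a degenerate U-statistic of order two on $N_0$ points is at most $K/N_0$ times that of its kernel.
\end{enumerate}

\begin{lemma}\label{lem:batch}
For every batch, $\|\ip{G,V}\|_{L^4}\le K\|V\|$ for all $V$. Moreover, the restriction of $\Gamma-\Gamma_0$ to tensors of order $j$ has squared Frobenius norm $o(C^j)$.
\end{lemma}
\begin{proof}
Up to its mean, $G_j$ is a normalized i.i.d.\ sum plus, for $j=2,4$, a degenerate U-statistic. The summands are
\begin{align*}
    S\zeta(y),\qquad S\Phi(y)S^\top-\tr\Phi(y)\,I,\qquad \mathrm{He}_4(z),
\end{align*}
where $z$ is a column of $S$ and $\mathrm{He}_4(z)$ is the Hermite tensor, with entries $\prod_c\mathrm{He}_{k_c}(z_c)$ for $\sum_ck_c=4$. The degenerate kernels are $S\Phi(y')S^\top-\tr\Phi(y')I$ and $3\Sym((zz^\top-I)\otimes(z'z'^\top-I))$, where primes mark independent copies.

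Pair these tensors with a unit tensor $V$. Since $\pi_y\le K_0$, we may bound absolute moments as if $y$ were independent of $S$. By (M1) and~\eqref{eq:bessel}, the second and fourth moments of the first summand are at most $K\alpha$, and those of the second are at most $K\beta$. The normalized sums therefore have fourth moments at most $K(1+1/(\alpha N_0))$ and $K(1+1/(\beta N_0))$, which are bounded. The polynomials $\mathrm{He}_1,\mathrm{He}_2,\mathrm{He}_3$ are centered under $\nu_0$ and $\nu_1$, so (M1) also applies to the centered third summand. By (M2), the degenerate parts contribute $O(N_0^{-1/4})$ to $\|\ip{G,V}\|_{L^4}$. This proves the first claim, and lets us ignore the degenerate parts in the second.

Call a coordinate \emph{generic} if its indices are distinct and different from $1$. The other coordinates form a fraction $O(1/C)$, and their columns in $\Gamma$ are bounded. So it suffices to show that the generic columns of $\Gamma-\Gamma_0$ are uniformly $o(1)$.

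Flipping the sign of a row $c\ge2$ preserves the law of the data. Hence two coordinates are uncorrelated unless the same indices $c\ge2$ occur an odd number of times in both. A generic coordinate is thus uncorrelated with the blocks of lower order. Within its own block it is correlated only with its permutations, exactly as in $\Gamma_0$.

It remains to consider blocks of higher order. Coordinate $c$ of $G_1$ meets only the entries $(c,1)$ and $(1,c)$ of $G_2$, with covariance
\begin{align*}
    \E[\zeta^\top\Phi\zeta]/\sqrt{2\alpha\beta}=O(\sqrt{\alpha/\beta})=o(1).
\end{align*}
The covariance of a generic coordinate of $G_1$ or $G_2$ with $\ip{G_4,V}$ has the form $T^{-1/2}\sum_{\tau\le T}\E[\theta_\tau(y)F(s_{1,\tau})]$. Here $\|F\|_{L^2}\le K$, and $\theta_\tau$ is $\zeta_\tau/\sqrt\alpha$ or $\Phi_{\tau\tau}/\sqrt\beta$. Since $\theta$ is centered, we may center $F$. The expression then equals
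\begin{align*}
    T^{-1/2}\,\E\int(\pi_y-1)\sum_\tau\theta_\tau(y)F(s_\tau)\,d\nu_1^{\otimes T}(s).
\end{align*}
By Cauchy--Schwarz, its absolute value is at most $K\sqrt{\chi/T}=K\sqrt{N\chi/n}\le Kx$.
\end{proof}

\subsection{Amplification}

\begin{lemma}\label{lem:tree}
If $p>0$, the tree average is $e_1+\Delta$, where
\begin{align*}
    \E\|\Delta\|^2\le(Km^3\varrho^{-m}+o(1))/x,\qquad\E\|\Delta\|_4^4=o(1).
\end{align*}
If $p=0$, the matrix in line~\ref{line:path} satisfies $\E\|M\|^2\le(2\varrho^{-m}+o(1))C$. Moreover, for $b:=Je_1$, we have $\E\|Mb\|^2=O(1)$, and $b^\top Mb\to1$ in probability.
\end{lemma}
\begin{proof}
Regard the output index of a tree, and the two output indices of a path, as \emph{open} edges. There are then $m+1$ edges in both cases. At each node, expand the statistic into its mean and its noise. The term with no noise is $e_1+O(\omega)$ for trees and $(1+O(\omega))e_1e_1^\top$ for paths.

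\emph{Terms with both means and noise.} Each term is multilinear in independent copies of $G$, so (M1) reduces its moments to the norm of its coefficient tensor. Call a connected component of mean nodes a \emph{cluster}. Up to a factor $O(1)$, the squared norm is at most the product of the following weights:
\begin{itemize}
\item $1/(xC)$, $1/C$ and $x^2/C$ for each noise node of order $1$, $2$ and $4$, respectively;
\item $C$ for each edge that touches no mean node;
\item $1$ for each cluster that contains a node of order $1$ or $2$, and $C$ for each other cluster.
\end{itemize}
The last rule holds because $\|\mathcal K\|^2\le KC$, while $\mathcal K$ is a bounded operator from one index to three. One builds the cluster outward from a single node, of order $1$ or $2$ if possible.

When all nodes are noise, the product is $1/x$ for trees and $C$ for paths. A cluster with $k_j$ nodes of order $j$ has $d=2k_4+2-k_1$ boundary edges, and touches $k_1+k_2+k_4-1+d$ edges in all. It therefore multiplies the all-noise product by
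\begin{align}
    x^{k_1-2k_4}C^{1-d}=C^{-1}(xC)^{2-d}\label{eq:cluster}
\end{align}
times its own weight. This factor is $o(1)$, because $d\ge1$ always and $d\ge4$ when the weight is $C$. So these terms have mean square $o(1/x)$ for trees and $o(C)$ for paths.

Now contract an open edge with a fixed bounded vector, in any term that has some noise. If the edge meets a noise node, its weight drops from $C$ to $1$. If it meets a cluster, that cluster has $d\ge2$ and now has weight $1$, so~\eqref{eq:cluster} is at most $1/C$. Either way we gain a factor $1/C$ over the all-noise product. For trees, each coordinate of the term thus has squared $L^4$ norm $O(1/(xC))$. This gives $\E\|\Delta\|_4^4=O(\omega^4+1/(x^2C))=o(1)$. For paths, the two open edges cannot meet the same cluster. Contracting one or both with $b$ gives $\E\|Mb\|^2=O(1)$ and $\operatorname{Var}(b^\top Mb)=O(1/C)$.

\emph{The all-noise term.} Fix a tree and an assignment of batches, and let $\Theta$ be the coefficient tensor without the scalar factors. It is a tensor product of one matrix $J$ or $I$ for each edge. Hence $\|\Theta\|^2\sim C^{m+1}$, and replacing $J$ by $I$ changes $\Theta$ by $o(\|\Theta\|)$. We make this replacement.

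Two such terms are orthogonal unless they use the same batches. If they do, their expected inner product is $\ip{\Theta',(\Gamma\otimes\dots\otimes\Gamma)\Theta}$, with one factor for each batch. Applying $\Gamma-\Gamma_0$ at a node of order $j$ multiplies $\|\Theta\|^2$ by $C^{-j}$ times the squared Frobenius norm in Lemma~\ref{lem:batch}. So we may replace each $\Gamma$ in turn by $\Gamma_0$, with total error $o(C^{m+1})$.

The inner product now vanishes unless each batch has the same order in both trees. In that case it is the average of $C^{\#\text{cycles}}$ over the $2^{m_2}24^{m_4}$ permutations of indices at the nodes, where the cycles arise from superposing the two edge sets. There are $m+1$ cycles only when the edge sets coincide. Given $\Theta$, this happens for the $6^{m_4}$ reorderings of children, and for one permutation each. The mean square of the averaged all-noise term is therefore
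\begin{align*}
    \frac{(1+o(1))\,C^{m+1}}{|\mathcal T|\,(B)_{m+1}}\,(\alpha N_0)^{-m_1}(\beta N_0)^{-m_2}\Big(\frac{6}{\kappa^2n_0}\Big)^{m_4}
    \le\frac{\varrho C}{N\alpha}\cdot\frac{(2+o(1))\,\varrho^m}{|\mathcal T|\,\Li^{m_2}(4\Le^3/27)^{m_4}} .
\end{align*}
Here we used $BN_0\sim N/\varrho$ and $(B)_{m+1}\ge B^{m+1}/2$. The cycle lemma gives $|\mathcal T|=m_1^{-1}\binom{m}{2m_4,m_2,m_4}$. By~\eqref{eq:design}, the last denominator is at least
\begin{align*}
    \frac{\varrho^{2m}}{m_1}\binom{m}{2m_4,m_2,m_4}\Big(\frac{2p}3\Big)^{2m_4}(1-p)^{m_2}\Big(\frac p3\Big)^{m_4}\ge\frac{\varrho^{2m}}{(m+1)^3},
\end{align*}
because a multinomial distribution with an integer mean has its mode there. Since $N\alpha\ge xC/K$, the bound for trees follows. For paths, the same computation gives $(1+o(1))C^{m+1}(\beta N_0)^{-m}/(B)_m\le(2+o(1))\varrho^{-m}C$.
\end{proof}

\begin{lemma}\label{lem:start}
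Fix $\gamma,\eta>0$. If $m$ and then $C$ are large enough, then with probability at least $1-\eta/2$ the vector entering the last loop is proportional to $e_1+\Delta$, where $\|\Delta\|^2\le\gamma/x$ and $\|\Delta\|_4=o(1)$.
\end{lemma}
\begin{proof}
For $p>0$, apply Markov's inequality to Lemma~\ref{lem:tree}. For $p=0$, let $M_t$ be the symmetric matrix after round $t$, and put
\begin{align*}
    a_t:=\frac{\|M_tb\|}{|b^\top M_tb|},\qquad\rho_t:=\frac{\|M_t\|}{|b^\top M_tb|}.
\end{align*}
We have $M_t=(M_{t-1}b)(M_{t-1}b)^\top+E_t$. By Lemma~\ref{lem:batch}, conditionally on the past,
\begin{align*}
    \|u^\top E_tu'\|_{L^2}\le KtC^{-1/2}\|M_{t-1}u\|\,\|M_{t-1}u'\|\quad\text{for all }u,u'.
\end{align*}
Apply Markov's inequality to $\|E_t\|$, $\|E_tb\|$ and $|b^\top E_tb|$, with total failure probability $\eta/(10t^2)$ in round $t$. There is a constant $K_1$, independent of $m$, such that with $\theta_t:=K_1t^2/\sqrt C$,
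\begin{align*}
    \rho_t\le2(a_{t-1}^2+\theta_t\rho_{t-1}^2),\qquad a_t\le2a_{t-1}(1+\theta_t\rho_{t-1}),
\end{align*}
provided that $\theta_ta_{t-1}^2\le1/2$.

Let $\gamma_1:=1/(64K_1)$. For large $m$, Lemma~\ref{lem:tree} gives $\rho_0\le\gamma_1\sqrt C/2$ and $a_0\le\log C$ with probability at least $1-\eta/10$. Induction over $t\le\lceil\log_2\log_2C\rceil$ then yields
\begin{align*}
    a_t\le4^t\log C,\qquad\rho_t\le\max\big\{\gamma_14^{-t}2^{-2^t}\sqrt C,\ \log^7C\big\}.
\end{align*}
So $\rho_t\le\log^7C$ after the last round.

In source coordinates $\xi\sim\mathcal N(0,J)$, so $u=M\xi$ satisfies $\|u\|/|b^\top u|\le\log^9C$ with probability $1-o(1)$. The vector $H_2Ju$ equals $(b^\top u)e_1$ plus noise whose coordinates have $L^4$ norm at most $K\|u\|/\sqrt C$. With probability $1-o(1)$, we conclude that $\|\Delta\|_4\le C^{-1/4}\log^{10}C$, and hence $\|\Delta\|\le\log^{10}C$.
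\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start on the event of Lemma~\ref{lem:start}, with $\gamma$ to be chosen. Put $r:=\sqrt{\gamma/x}$ and $\bar\omega:=x\log^3C$. Choose a deterministic $q=o(1)$ that is at least $\|\Delta\|_4$, $C^{-1/4}r$ and $\omega r$. We show that after round $t$ the iterate is proportional to $e_1+\Delta_t$, where
\begin{align*}
    \|\Delta_t\|\le r_t:=2^{-t}r+\bar\omega,\qquad\|\Delta_t\|_4\le q_t:=2^{-t}q+\bar\omega .
\end{align*}
Note that $C^{-1/4}r_t\le q_t\le r_t$.

Assume the claim for $t$, and let $u=J(e_1+\Delta_t)$. Then $\|u-e_1\|_4\le2q_t$, $u_1\ge1/2$ and $\|u\|\le2(1+r_t)$. We have
\begin{align*}
    u_1^{-3}H_4[u,u,u]=e_1+\frac{\kappa_0}{\kappa u_1^3}\sum_{c\ge2}u_c^3e_c+\xi_t ,
\end{align*}
where $\xi_t$ is the noise. The middle term has norm at most $Kq_t^3\le q_{t+1}/2$. By Lemma~\ref{lem:batch}, each coordinate of $\xi_t$ has conditional $L^4$ norm at most $K(t+1)(1+r_t)^3/\sqrt n$. Except with probability $\eta/(10(t+1)^2)$, we thus have
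\begin{align*}
    \|\xi_t\|\le C^{1/4}\|\xi_t\|_4\le K_2(t+1)^2x(1+r_t)^3\le K_2(t+1)^2\big(32x+4\gamma8^{-t}r\big).
\end{align*}
The constant $K_2$ depends on neither $m$ nor $\gamma$. For small $\gamma$ and large $C$, the right side is at most $r_{t+1}/2$ for all $t\le\log_2C$. This closes the induction.

After the last round $r_t\le2\bar\omega$, so $A^\top w$ is proportional to a vector within $K\bar\omega$ of $e_1$. The failure probabilities sum to less than $\eta$.

Finally, a contraction $H_4[u,v,w]$ costs $O(n_0C)$ operations without forming $H_4$, and the number of trees and assignments is constant. The cost is dominated by forming $\hat\Sigma$ and the matrices $H_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lambda}]
We may take $A=I$. Given the labels, the coordinates $c\ge2$ of $G_1$ are i.i.d. Their variance tends to one in probability by~\eqref{eq:bessel}, and their kurtosis is bounded. Write $u_{-1}$ for $u$ without its first coordinate. With probability tending to one,
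\begin{align*}
    u_1\sim\sqrt{N\alpha/(2C)},\qquad C^{-1/4}=o(u_1),\qquad\|u_{-1}\|_4=o(u_1).
\end{align*}
In both cases $\lambda\ge C^\epsilon x$. By Lemma~\ref{lem:batch} and a union bound, the noise in $H_4[w,w,w]$ has $\ell_4$ norm $o(\lambda C^{-1/4})$, and hence norm $o(\lambda)$, uniformly over the rounds. At the random start, $\mathcal K[w,w,w]$ has norm of order $1/C$ and obeys the same bounds. So the first iterate is the normalization of $u$ plus a vector of $\ell_4$ norm $o(C^{-1/4})$.

For (a), put $r=\|w_{-1}\|/w_1$ and $q=\|w_{-1}\|_4/w_1$. After the first round, $r\le2/u_1$ and $q=o(1)$. The next update has first coordinate $w_1^3+(1+o(1))\lambda u_1$ before normalization. The new ratios therefore satisfy
\begin{align*}
    q'\le Kq^3+o(1),\qquad r'\le Kq^3+2\lambda(1+r^2)^{3/2}.
\end{align*}
Hence $q$ stays $o(1)$. Since $q\le r$ and $\lambda/u_1^2\le KC^{-\epsilon}$, we get $r'\le o(1)\,r+K\lambda$ in every round. So $r\le K\lambda$ before the last round, and the last update gives $r'=(1+o(1))\lambda$.

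For (b), suppose that $\|w\|_4\le2u_1$. Then $\|\mathcal K[w,w,w]\|\le Ku_1^3=o(\lambda u_1)$, so the next iterate has $\ell_4$ norm $(1+o(1))u_1$. By induction, $|w_1|\le2u_1=o(1)$ in every round.
\end{proof}

\section{The Low-Degree Lower Bound}\label{sec:lower}

We may assume that $N\ge C^{\delta/4}$. Otherwise, add trials until this holds. That can only increase $\operatorname{Corr}_D$, and afterwards $\Le+\Li=o(1)$ and Assumption~\ref{asm:scaling} holds with $\delta/2$. We take $c_0$ small enough that every geometric series below has ratio at most $1/2$.

Put $\bar n:=n+1$, $\lame:=\Le+\epsilon/2$ and $\lami:=\Li+\epsilon/2$, so that $\lame+\lami\le1$. Define $h$ by
\begin{align*}
    \lame^3=\frac{9\kappa^2\bar nh^2}{8C^3}.
\end{align*}
Then $h\asymp xC$ and $h-N\alpha\ge h/K$. Call the labels \emph{typical} if
\begin{align}
    \sum_i\|\zeta(y_i)\|^2\le h,\qquad\sum_i\|\operatorname{Cov}(s_1\mid y_i)-I\|^2\le\lami C,\qquad\sum_i\chi(y_i)\le2K_0C .\label{eq:typical}
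\end{align}
The summands are bounded by~\eqref{eq:bessel}. Since $\operatorname{Cov}(s_1\mid y)-I=\Phi-\zeta\zeta^\top$, the second sum has mean at most $N(\sqrt\beta+K\sqrt\alpha)^2=\Li C+o(C)$. By Chebyshev's inequality, the labels are atypical with probability at most $K/h\le Kx$.

By Cauchy--Schwarz, $\operatorname{Corr}_D^2$ is at most the mean of its conditional version given the labels, and that version never exceeds one. It therefore suffices to prove the bound $D^Kx$ for fixed typical labels. All expectations below are conditional on them.

\subsection{A Certificate from the Interfering Sources}

From now on, $s_c\in\R^{\bar n}$ denotes source $c$ across all trials and the new sample, which has index $0$. Let $S$ be the matrix with these rows. Replace $f$ by $\bar f(S):=\E_Af(AS)$. This preserves the correlation with $\varphi:=\varphi(s_{1,0})$ and does not increase the second moment. By the first fundamental theorem for the orthogonal group \citep{weyl}, $\bar f$ is a polynomial of degree at most $D$ in the Gram matrix
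\begin{align*}
    X:=S^\top S=s_1s_1^\top+\sum_{c\ge2}s_cs_c^\top .
\end{align*}

For an unordered pair $e=\{k,l\}$ of sample indices, define
\begin{align*}
    \psi_{kl}(v):=v_kv_l\quad(k\ne l),\qquad\psi_{ll}(v):=\frac{v_l^2-1}{1+\kappa_0/2}.
\end{align*}
The variables $\psi_e(s_2)$ are centered and orthogonal. Their variance is $1$ off the diagonal and $2/(1+\kappa_0/2)\le2$ on it.

Let $Q$ be a symmetric matrix of formal variables. For a function $F$ of one row $s$, put
\begin{align*}
    \E_QF:=\E[Fe^{s^\top Qs/2}]\big/\E[e^{s^\top Qs/2}],
\end{align*}
which is a formal power series. Define the symmetric matrix $g(Q)$ by $g_e(Q):=\E_Q\psi_e(s_2)$. Our normalization gives $g(Q)=Q+O(Q^2)$. Hence there is a unique formal series $U$ with
\begin{align*}
    U(g(Q))=\E_Q\varphi .
\end{align*}

Let $W$ be a symmetric matrix of circular complex Gaussian variables with $\E W_{kl}\overline{W_{k'l'}}=\delta_{kk'}\delta_{ll'}+\delta_{kl'}\delta_{lk'}$. For a polynomial $F$ of a symmetric matrix, put $\|F\|_*^2:=\E|F(W/\sqrt C)|^2$. Write $U_{\le D}$ for the terms of $U$ of degree at most $D$.

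\begin{lemma}\label{lem:certificate}
If $D^2\le C/2$, then $\E[\varphi\bar f]^2\le2\,\|U_{\le D}\|_*^2\,\E\bar f^2$.
\end{lemma}
\begin{proof}
Form a random variable $\Psi$ from $U_{\le D}$ by the linear substitution
\begin{align*}
    g_{e_1}\cdots g_{e_k}\ \longmapsto\ \frac1{(C-1)_k}\sum_{c_1,\dots,c_k\ge2\text{ distinct}}\psi_{e_1}(s_{c_1})\cdots\psi_{e_k}(s_{c_k}).
\end{align*}
The rows are independent and $e^{\ip{Q,X}/2}$ factors over them. Therefore
\begin{align*}
    \E[\Psi e^{\ip{Q,X}/2}]=U_{\le D}(g(Q))\,\E e^{\ip{Q,X}/2},\qquad
    \E[\varphi e^{\ip{Q,X}/2}]=U(g(Q))\,\E e^{\ip{Q,X}/2}.
\end{align*}
These series agree through degree $D$. Comparing coefficients gives $\E[\varphi\bar f]=\E[\Psi\bar f]$.

Distinct monomials have orthogonal images, and they are also orthogonal for $\|\cdot\|_*$. Consider a monomial $\prod_eg_e^{k_e}$ of degree $k$ with $d$ diagonal factors. Its image has second moment at most $2^d\prod_ek_e!/(C-1)_k$, while its squared $*$-norm is $2^d\prod_ek_e!/C^k$. Since $(C-1)_k\ge C^k/2$, we have $\E\Psi^2\le2\|U_{\le D}\|_*^2$. Cauchy--Schwarz completes the proof.
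\end{proof}

\subsection{Diagram Expansions}

Call the index positions of a tensor its \emph{legs}. For a tensor $V$ over $\R^{\bar n}$, a pairing $\sigma$ of its legs and a symmetric matrix $P$, put
\begin{align*}
    V[\sigma;P]:=\sum_\iota V_\iota\prod_{\{a,b\}\in\sigma}P_{\iota_a\iota_b}.
\end{align*}

The series $\log\E e^{\ip{v,s_1}}-\|v\|^2/2$ is a sum of terms $\ip{V,v^{\otimes j}}$ with $V$ symmetric. We call these tensors \emph{vertices}. They are of two kinds.
\begin{itemize}
\item The \emph{source vertex} of even order $j\ge4$ is $(\kappa_j/j!)\sum_le_l^{\otimes j}$, where $\kappa_j$ is the $j$-th cumulant of $\nu_1$.
\item The \emph{label vertex} of order $j\ge1$ is the difference between the conditional and unconditional cumulant tensors of $s_1$, divided by $j!$.
\end{itemize}
Each vertex is a sum $\sum_iV^{(i)}$ of tensors supported on single trials, if we count sample $0$ as a trial of its own. We also write $\E[\varphi e^{\ip{v,s_1}}]/\E e^{\ip{v,s_1}}=\sum_{r\ge1}\ip{R_r,v^{\otimes r}}$, and call $R_r$ the \emph{root} of order $r$.

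\begin{lemma}\label{lem:vertices}
We have $\|R_r\|\le K^r$. The source vertex of order $j$ has squared norm at most $K^jn$, and the label vertex of order $j$ has squared norm at most $K^jC$.
\end{lemma}
\begin{proof}
For scalars, write $e^{vs}/\int e^{vs'}d\nu_1(s')=\sum_ja_j(s)v^j$. This is a holomorphic function of $v$ near zero with values in $L^2(\nu_1)$. Cauchy's estimates give $\|a_j\|_{L^2}\le K^j$, and likewise $|\kappa_j|/j!\le K^j$. Since $R_r=\E[\varphi a_r]\,e_0^{\otimes r}$, the first two claims follow.

For a trial with label $y$, consider the ratio of the conditional and unconditional moment generating functions. For a nonzero multi-index $k$, its coefficient of $v^k$ is $\int(\pi_y-1)\prod_\tau a_{k_\tau}(s_\tau)\,d\nu_1^{\otimes T}$. The $a_j$ with $j\ge1$ are centered, so products with different supports are orthogonal. At most $2^j$ multi-indices of degree $j$ share a support. By Bessel's inequality, the part of degree $j$ is given by a symmetric tensor of norm at most $K^j\sqrt{\chi(y)}$.

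This norm is submultiplicative under products of polynomials, and $\chi(y)\le K_0$. Expanding the logarithm of the ratio therefore gives $\|V^{(i)}\|\le K^j\sqrt{\chi(y_i)}$. Sum the squares and use~\eqref{eq:typical}.
\end{proof}

We have $e^{s^\top Qs/2}=e^{\partial^\top Q\partial/2}e^{\ip{v,s}}|_{v=0}$, and this operation sends $\ip{V,v^{\otimes L}}$ to $\sum_\sigma V[\sigma;Q]$. Hence $\E[\varphi e^{s_1^\top Qs_1/2}]$ is a sum over pairings of the legs of one root, any vertices, and any copies of the identity term $\|v\|^2/2$. Dividing by $\E e^{s_1^\top Qs_1/2}$ removes the components that do not contain the root \citep{leonov}. Summing over chains of identity terms replaces $Q$ by $P:=Q+Q^2+\cdots$. Thus
\begin{align}
    \E_Q\varphi=\sum_{r\ge1}\sum_{\mathbf m}\frac1{\mathbf m!}\sum_{\sigma\in\mathcal S(r,\mathbf m)}(R_r\otimes V_{\mathbf m})[\sigma;P].\label{eq:skeleton}
\end{align}
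Here $\mathbf m$ lists the multiplicities of the vertices, $\mathbf m!$ is the product of their factorials, and $V_{\mathbf m}$ is the corresponding tensor product. The set $\mathcal S(r,\mathbf m)$ consists of the pairings that join the root and the vertices into a connected multigraph.

To obtain $U$, we express $P$ in terms of $g$. A \emph{gadget} is a multigraph with two marked terminals, which may coincide, subject to three conditions. Non-terminal nodes have degree at least four. Distinct terminals have degree at least one. A double terminal has degree at least two.

A gadget $\gamma$ defines a matrix $\gamma(P)$. To compute its $(k,l)$ entry, give the terminals the indices $k$ and $l$, multiply the entries of $P$ along the edges, and sum over the indices of the other nodes. A double terminal forces $k=l$.

\begin{lemma}\label{lem:gadget}
We have $P=g+\sum_\gamma c_\gamma\gamma(g)$, where the sum is over gadgets with at least two edges. For $2\le k\le D$, the gadgets with $k$ edges satisfy $\sum|c_\gamma|\le D^{K(k-1)}$.
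\end{lemma}
\begin{proof}
The same expansion, applied to $s_2$, gives
\begin{align*}
    \log\E e^{s_2^\top Qs_2/2}=-\tfrac12\log\det(I-Q)+F(P),
\end{align*}
where $F$ is the sum of the connected diagrams built from the source vertices of $\nu_0$. The diagrams with $k$ edges have total absolute coefficient at most $K^k(2k-1)!!$. Since $dP=(I+P)\,dQ\,(I+P)$, differentiation yields
\begin{align*}
    \E_Q[s_2s_2^\top]-I=P+(I+P)\,2\nabla F(P)\,(I+P).
\end{align*}
The gradient deletes an edge and marks its ends as terminals. Each outer factor $P$ restores one edge at a terminal and moves the mark to its far end. So every term is a gadget.

The terms with one edge sum to $P+(\kappa_0/2)\operatorname{diag}P$. The matrix $g$ is obtained by dividing the diagonal by $1+\kappa_0/2$, and the diagonal part of a gadget is again a gadget. Hence
\begin{align*}
    g=P+\sum_\gamma c'_\gamma\gamma(P),
\end{align*}
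where all gadgets have at least two edges. Those with $k\le D$ edges have total absolute coefficient at most $\theta^{k-1}$, for some $\theta\le D^K$.

Now iterate the identity $P=g-\sum_\gamma c'_\gamma\gamma(P)$. Substituting gadgets for the edges of a gadget may merge nodes but never lowers a degree, so it produces a gadget. Through degree $D$, the total absolute coefficients are majorized by those of the series $a(z)$ solving $a=z+\sum_{k\ge2}\theta^{k-1}a^k$. Its $k$-th coefficient is $\theta^{k-1}$ times a little Schr\"oder number, and so is at most $(6\theta)^{k-1}$.
\end{proof}

\subsection{Norm Inequalities}

For a tensor $V$ with $L$ legs, let $|V|$ be its entrywise absolute value, and put
\begin{align*}
    \cZ(V):=\sum_\rho\ip{\rho|V|,|V|}=L!\,\|\Sym|V|\|^2,
\end{align*}
where $\rho$ runs over the permutations of the legs. By Wick's formula, the $*$-inner product of $V[\sigma;\cdot]$ and $V[\sigma';\cdot]$ is $C^{-L/2}$ times the sum of $\ip{\rho V,V}$ over the $\rho$ that carry $\sigma$ to $\sigma'$. For any set $\mathcal S$ of pairings, it follows that
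\begin{align}
    \Big\|\sum_{\sigma\in\mathcal S}V[\sigma;\cdot]\Big\|_*^2\le C^{-L/2}\,|\mathcal S|\,\cZ(V).\label{eq:schur}
\end{align}
Also, $\Sym$ is an orthogonal projection that absorbs partial symmetrization. So if $V\otimes V'$ has $L$ legs, of which $L'$ belong to $V'$, then
\begin{align}
    \cZ(V\otimes V')\le L^{L'}\,\cZ(V)\,\|V'\|^2 .\label{eq:peel}
\end{align}

Three vertices are called \emph{regular}: the label vertices $V_1,V_2$ of orders one and two, and the source vertex $V_4$ of order four. By~\eqref{eq:typical}, $\|V_j\|^2\le w_j$, where
\begin{align*}
    w_1:=h,\qquad w_2:=\lami C/4,\qquad w_4:=\kappa^2\bar n/576 .
\end{align*}

\begin{lemma}\label{lem:regular}
If $m_1+2m_2+4m_4\le2D$, then
$\cZ(V_1^{\otimes m_1}\otimes V_2^{\otimes m_2}\otimes V_4^{\otimes m_4})\le2\prod_jm_j!\,(j!\,w_j)^{m_j}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:bessel} and $N\ge C^{\delta/4}$, each trial satisfies $\|V_j^{(i)}\|\le\vartheta\sqrt{w_j}$, where $\vartheta:=KC^{-\delta/8}$.

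A permutation $\rho$ defines a bipartite multigraph between two copies of the vertices, and its term in $\cZ$ factors over the components. A component with two vertices matches vertices of the same order $j$, and contributes at most $w_j$. In a component with $k\ge3$ vertices, all indices lie in one trial. Its contribution is therefore at most
\begin{align*}
    \sum_i\prod\|V_j^{(i)}\|\le\vartheta^{k-2}\prod\sqrt{w_j}\le\vartheta^{k/3}\prod\sqrt{w_j},
\end{align*}
where the products run over its vertices.

At most $(2D)^{6u}\prod_jm_j!\,(j!)^{m_j}$ permutations place exactly $u$ vertices of each side in these larger components. Indeed, one chooses those vertices, matches their legs, and then matches the other vertices in pairs. The claim follows from $\sum_{u\ge0}((2D)^6\vartheta^{2/3})^u\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:certificate}, it suffices to show that $\|U_{\le D}\|_*\le D^K\sqrt x$. Substitute Lemma~\ref{lem:gadget} into~\eqref{eq:skeleton}, and let $U_{r,\mathbf m}$ be the contribution of $(r,\mathbf m)$ to $U_{\le D}$.

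Let $m_1,m_2,m_4$ be the multiplicities of the regular vertices. Suppose that the other, \emph{irregular}, vertices have orders $j_1,\dots,j_q$, with sum $\ell$. The number of legs is $L=r+m_1+2m_2+4m_4+\ell$, and we may assume $L\le2D$. All connected pairings have the same cycle rank $e\ge0$, which is determined by
\begin{align}
    m_1=r+2m_4+\sum_{i\le q}(j_i-2)-2e .\label{eq:euler}
\end{align}

\emph{Step 1: the gadgets are negligible.} Fix the pairs of legs that receive a gadget with at least two edges, and fix these gadgets. Let $t$ be the resulting increase in the number of edges. There are at most $t$ such pairs. By Lemma~\ref{lem:gadget}, the choices with a given $t$ have total absolute coefficient at most $D^{Kt}$.

A gadget with $k$ edges and $u$ non-terminal nodes has $2k\ge4u+2$. It acts on tensors as a linear map from two legs to its $2k$ half-edges. Every terminal carries a half-edge, so the columns of this map have disjoint supports. Its squared operator norm is thus at most $\bar n^u\le\bar n^{(k-1)/2}$.

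The sum over the remaining pairings is therefore of the form in~\eqref{eq:schur}, with at most $|\mathcal S(r,\mathbf m)|$ pairings of $L+2t\le2D$ legs. The tensor is the product of the untouched regular vertices and one tensor with at most $r+\ell+10t$ legs. By~\eqref{eq:schur},~\eqref{eq:peel} and Lemmas~\ref{lem:vertices} and~\ref{lem:regular}, the sum has squared $*$-norm at most
\begin{align*}
    D^{K(r+\ell+t)}\Big(\frac{\sqrt{\bar n}}C\Big)^t\,C^{-L/2}\,|\mathcal S(r,\mathbf m)|\prod_{j}m_j!\,(j!\,w_j)^{m_j}\prod_{\text{irregular}}\|V\|^2 .
\end{align*}
The ratio $\sqrt{\bar n}/C$ is polynomially small. Summing norms over all choices of gadgets thus costs only a factor of two over the bound for $t=0$.

\emph{Step 2: counting pairings.} Put the legs of the root and of the irregular vertices in a queue. Repeatedly remove the first leg and reveal its partner. If the partner belongs to a new regular vertex, append the other legs of that vertex. Otherwise the partner is in the queue, and we remove it.

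By connectedness, this process discovers every regular vertex. So there are $L/2-m_1-m_2-m_4=e+q$ steps of the second type. The pairing is determined by the order in which the regular vertices are discovered, the leg through which each is entered, and the time and partner of each step of the second type. Therefore
\begin{align*}
    |\mathcal S(r,\mathbf m)|\le(m_1+m_2+m_4)!\;2^{m_2}4^{m_4}(2D^2)^{e+q}.
\end{align*}
Combine this with Step 1 and divide by $\mathbf m!^2\ge(m_1!\,m_2!\,m_4!)^2$. We obtain
\begin{align*}
    \|U_{r,\mathbf m}\|_*^2\le D^{K(r+\ell+e)}\binom{m_1+m_2+m_4}{m_1,m_2,m_4}C^{-r/2}\Big(\frac h{\sqrt C}\Big)^{m_1}\lami^{m_2}\Big(\frac{\kappa^2\bar n}{6C^2}\Big)^{m_4}\prod_{\text{irregular}}\frac{\|V\|^2}{C^{j/2}} .
\end{align*}

\emph{Step 3: summation.} Distribute the factor $(h/\sqrt C)^{m_1}$ according to~\eqref{eq:euler}, and use $h\asymp xC$ and Lemma~\ref{lem:vertices}. The resulting factors are as follows.
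\begin{itemize}
\item The root gives $(h/C)^r\le(Kx)^r$.
\item Each copy of $V_4$ gives $\kappa^2\bar nh^2/(6C^3)=4\lame^3/27$.
\item A label vertex of order $j\ge3$ gives at most $K^jx^{j-2}\le K^jx^{j/3}$.
\item A source vertex of order $j\ge6$ gives at most $K^jx^{j-4}\le K^jx^{j/3}$.
\item The cycles give $(C/h^2)^e\le(Kn/C^2)^e$.
\end{itemize}
Since $|m_1-2m_4|\le r+\ell+2e$, replacing $m_1$ by $2m_4$ in the multinomial coefficient costs at most $D^{K(r+\ell+e)}$. The multinomial theorem then gives
\begin{align*}
    \binom{3m_4+m_2}{2m_4,m_2,m_4}\Big(\frac{2\lame}3\Big)^{2m_4}\lami^{m_2}\Big(\frac{\lame}3\Big)^{m_4}\le(\lame+\lami)^{3m_4+m_2}\le1 .
\end{align*}
This is where the constant in~\eqref{eq:threshold} enters. We have shown that
\begin{align*}
    \|U_{r,\mathbf m}\|_*^2\le(D^Kx)^r\,(D^Kx^{1/3})^\ell\,(D^Kn/C^2)^e\le(D^Kx)^r\,(D^Kx^{1/3})^\ell .
\end{align*}
There are at most $(2D+1)^3$ choices of $(m_1,m_2,m_4)$, and at most $4^\ell$ choices of irregular vertices with $\ell$ legs. The triangle inequality now yields
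\begin{align*}
    \|U_{\le D}\|_*\le(2D+1)^3\sum_{r\ge1}(D^Kx)^{r/2}\sum_{\ell\ge0}4^\ell(D^Kx^{1/3})^{\ell/2}\le D^K\sqrt x .
\end{align*}
Hence $\operatorname{Corr}_D^2\le D^Kx$. Since $x\le C^{-\delta/2}$, this is at most $C^{-\delta/4}$ for small $c_0$.
\end{proof}

\end{document}
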